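# Finite-Sample Hessian-Dependent Complexity in Zeroth-Order Stochastic Optimization: Near-Optimal Burn-in and a Phase Transition at Schatten Exponent Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Lee and Yu identified how the Hessian $H$ at the minimizer determines the cost of optimization from noisy function values, and showed that $H$ need not be known in advance. Both results concern the limit of infinitely many queries. We determine, up to logarithmic factors, when this limit takes effect.

We consider convex functions on $\mathbb R^d$ with quadratic growth $M$, a minimizer of norm at most $R$, and a Hessian that is $\rho$-Lipschitz in Schatten $p$-norm, $2\le p\le\infty$. The noise is additive, independent of the queries, and of finite variance. For $p\le3$, which includes the Frobenius class, one algorithm attains the Hessian-dependent complexity for every $H$ and every accuracy $\epsilon\le M^3/\rho^2$, up to logarithmic factors and $\tilde O(d^2\sqrt{1+\rho R/M})$ further queries. For every $p>3$ this is impossible, already under Gaussian noise: unknown eigenvectors can cost a factor polynomial in $d$.

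The main tool is a near-optimal estimator of the Hessian in operator norm. For $p\le3$, apart from logarithmic factors and $\tilde O(d^2)$ queries, the whole Hessian costs no more than a single gradient at the corresponding accuracy.

## 1 Introduction

In stochastic zeroth-order optimization, a learner minimizes a function from noisy evaluations. Flat directions are expensive to resolve and steep directions are cheap, so the cost depends on the Hessian $H$ at the minimizer. Hong, Lee and Yu [2026] found this dependence, up to constants, for strongly convex functions with a Frobenius-Lipschitz Hessian. Their algorithm estimates $H$ and then samples each group of comparable eigenvalues separately.

Their theorem fixes $d$ and lets the budget tend to infinity. In that limit any consistent Hessian estimator is free. At a finite budget it is not: at unit noise, their bound on the Hessian error reaches the curvature scale $M$ only after about $d^8\rho^4/M^6$ queries. A learner who knows $H$ has a noise cost of only about $d^{3/2}\rho^4/M^6$ for entering the region where the function is nearly quadratic. Hong et al. leave the non-asymptotic regime open, along with the removal of strong convexity.

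There is a reason to expect a real obstruction. The gradient has $d$ entries, while the matrix that tells us how to measure it has about $d^2$. Learning the geometry might cost more than the geometry saves. We show that the answer depends on the norm in which the Hessian is Lipschitz, and that it changes at Schatten exponent three.

**Table 1:** Dimension factor in the noise term of the query complexity, up to logarithms. The Hessian is estimated to operator-norm error $\theta$ and the gradient to Euclidean error $\theta^2/\rho$. Every entry multiplies $\sigma^2\rho^4/\theta^6$, where $\sigma^2$ is the noise variance.

| Smoothness norm | One gradient | Hessian, adaptive queries | Hessian, non-adaptive queries |
|---|---|---|---|
| Frobenius ($p=2$) | $d^{3/2}$ | $d^{3/2}$ | at least $d^2$ |
| $2\le p\le3$ | $d^{2-1/p}$ | $d^{2-1/p}$ | at least $d^{3-2/p}$ |
| $p>3$ | $d^{2-1/p}$ | $d^{3-4/p}$ | at least $d^{3-2/p}$ |
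| Operator ($p=\infty$) | $d^2$ | $d^3$ | at least $d^3$ |

**Summary of technical contributions.** **(i)** We determine the query complexity of Hessian estimation in operator norm, up to logarithms. The estimator is a block iteration with finite differences so long that the Hessian may change substantially in a few directions. A counting argument shows that these directions carry too little information to cancel the signal. **(ii)** We obtain the Hessian-dependent rate at every accuracy $\epsilon\le M^3/\rho^2$, with an explicit overhead. Convexity and quadratic growth suffice, and $\|H\|$ may be arbitrarily large. **(iii)** We prove finite-sample lower bounds for known and unknown Hessians. They locate the *burn-in*, the budget beyond which not knowing $H$ costs only logarithmic factors.

> **Informal Theorem (Main Result).** Let the noise be Gaussian, let $\rho R/M$ be a large constant, and consider $H\succeq2MI$ and $\epsilon\le M^3/\rho^2$. Up to logarithmic factors, not knowing $H$ is free once the complexity with $H$ known exceeds
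> $$T_0=d^2+\frac{\sigma^2\rho^4}{M^6}\,d^{\max\{2-1/p,\;3-4/p\}}.$$
> For $p\le3$, exceeding $d^2$ is enough. Conversely, take any budget polynomially below $T_0$ that suffices to reach accuracy $M^3/\rho^2$ for all known Hessians. At that budget, some spectrum makes unknown eigenvectors cost a factor polynomial in $d$.

**Related works.** **(i) Minimax rates.** The exponent in the budget is due to Polyak and Tsybakov [1990]. The dimension dependence was found by Yu et al. [2024] for $p=2$, and by Akhavan et al. [2024], Zhang et al. [2026] and Loginov et al. [2026] for $p=\infty$. Loginov et al. also reach the worst-case rate without a Hessian bound once the budget exceeds a parameter-dependent multiple of $d^2$. These rates do not adapt to the spectrum. Our lower bounds use radial cutoffs, as Zhang et al. do.

**(ii) Instance-dependent rates.** The closest work is Hong et al. [2026]. For quadratics, Yu et al. [2023] give finite-sample bounds when $H$ is known and asymptotic bounds when it is not. Rajaraman and Han [2026] use a hidden matrix to delay the learning of a hidden vector in Lipschitz convex bandits. Our lower bound for unknown eigenvectors follows the same principle with a different construction.

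**(iii) Eigenvector methods.** The noisy power method [Hardt and Price, 2014] was run with bandit feedback by Huang et al. [2021]. Lattimore and Hao [2021] showed the value of adaptivity for rank-one quadratics. For nonquadratic functions, Jin et al. [2017] and Allen-Zhu and Li [2018] find one curvature direction in a region where the Hessian is nearly constant. We borrow from Jin et al. the comparison of two coupled trajectories, but must work outside such a region.

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_p$ for the operator, Frobenius and Schatten norms. For random arrays, $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_d$, and $J=\lfloor\log_2d\rfloor$. The letters $c,C$ denote positive universal constants.

## 2 Problem Formulation

A query $x_t\in\mathbb R^d$ returns $f(x_t)+w_t$. The variables $w_t$ are independent, with mean zero and variance at most $\sigma^2>0$. They do not depend on the query points or on the algorithm's random seed. Fix $p\in[2,\infty]$.

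**Assumption 2.1 (Lipschitz Hessian).** For all $x,x'$, we have $\|\nabla^2f(x)-\nabla^2f(x')\|_p\le\rho|x-x'|$.

**Assumption 2.2 (Convexity and quadratic growth).** The function $f$ is convex and has a minimizer $x^\star$ with $|x^\star|\le R$. Moreover, $f(x)-f(x^\star)\ge\frac M2|x-x^\star|^2$ whenever $|x-x^\star|\le2R$.

Strong convexity is not required. Suppose $f$ is convex, satisfies Assumption 2.1, and has $\nabla^2f(x^\star)\succeq\lambda I$. Integrating along rays gives quadratic growth with $M=c\lambda\min\{1,\lambda/(\rho R)\}$.

Let $\mathcal F_H$ contain the functions that satisfy both assumptions and have $\nabla^2f(x^\star)=H$. Let $\mathcal F_{[H]}$ be the union of $\mathcal F_{OHO^\top}$ over rotations $O$. For a class $\mathcal F$, let $N(\mathcal F,\epsilon)$ be the least number of queries with which some algorithm returns an $\epsilon$-optimal point with probability at least $3/4$ for every $f\in\mathcal F$.

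Define
$$\gamma_j(H)=\frac{2^{j(2-1/p)}}{\lambda_{2^j}(H)^{3/2}},\qquad \Gamma(H)=\Big(\sum_{j=0}^J\gamma_j(H)^{2/5}\Big)^{5/2},\qquad T^\star(H,\epsilon)=\frac{\sigma^2\rho\,\Gamma(H)}{\epsilon^{3/2}}.$$
The function $\Gamma$ is decreasing in the Loewner order and homogeneous of degree $-3/2$. Also $\Gamma(MI)\le Cd^{2-1/p}M^{-3/2}$.

For $p=2$, $T^\star$ is the complexity found by Hong et al. To see this, let $d_k$ count the eigenvalues in $[M2^k,M2^{k+1})$ and put $n_k=\sum_{i\le k}d_i$. Summing geometric series shows that $\Gamma(H)^{2/5}$ and their sum $\sum_k(d_k/(M2^k))^{3/5}$ are both of order $\sum_k(n_k/(M2^k))^{3/5}$.

Finally, set
$$\epsilon_0=\frac{M^3}{\rho^2},\qquad \nu=\frac{\sigma}{\epsilon_0},\qquad \kappa=1+\frac{\rho R}M,\qquad \alpha=2-\frac1p+\Big(1-\frac3p\Big)_+,\qquad T_0=d^2+\nu^2d^\alpha .$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2+d+\nu+1/\nu+\kappa+\epsilon_0/\epsilon+1/\delta)$, where $\delta$ is the failure probability. They hide no dependence on $H$.

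## 3 Main Results

**Theorem 3.1 (Finite-sample achievability).** *Let $0<\epsilon\le\epsilon_0$ and $0<\delta<1/2$. There is an algorithm that knows $p,\rho,M,R,\sigma$, but not $H$, with the following property. For every $H$ and $f\in\mathcal F_H$, with probability at least $1-\delta$, it returns an $\epsilon$-optimal point after at most*
$$C\,T^\star(H,\epsilon)\log\frac1\delta+\tilde O\Big(d^{(1-3/p)_+}\,T^\star(H,\epsilon_0)+d^2\sqrt\kappa\Big)$$
*queries. For $p\le3$ this is $\tilde O(T^\star(H,\epsilon)+d^2\sqrt\kappa)$.*

The algorithm rests on the following result, which needs no convexity. Its hidden logarithms involve only $d$, $\nu_\theta$ and $\delta$.

**Theorem 3.2 (Hessian estimation).** *Let $\theta>0$ and $\nu_\theta=\sigma\rho^2/\theta^3$. Consider estimating $\nabla^2f$ at a given point to operator-norm error $\theta$, for all $f$ satisfying Assumption 2.1.*

*(a) With $\tilde O(d^2+\nu_\theta^2d^\alpha)$ queries, one can succeed with probability $1-\delta$.*

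*(b) For $\mathcal N(0,\sigma^2)$ noise and $d\ge C$, success with probability $3/4$ requires at least $c\,(d^2/\log(d+1/\nu_\theta)+\nu_\theta^2d^\alpha)$ queries. Non-adaptive algorithms require at least $c\,\nu_\theta^2d^{3-2/p}$.*

In the next three statements, the noise is $\mathcal N(0,\sigma^2)$, $0<\epsilon\le\epsilon_0$, and $\kappa$ exceeds a universal constant.

**Theorem 3.3 (Known Hessian).** *For every $H\succeq2MI$, with $C_\kappa$ depending only on $\kappa$,*
$$\frac{c\,T^\star(H,\epsilon)}{\log^{5/2}(2d)}\le N(\mathcal F_H,\epsilon)\le C_\kappa\big(T^\star(H,\epsilon)+\tilde O(d)\big).$$

**Theorem 3.4 (Unknown eigenvectors).** *Let $d\ge3$ and $2\le\Lambda\le d$. Let $H$ have $\lfloor d/\Lambda\rfloor$ eigenvalues equal to $2M$ and all others equal to $2M\Lambda^2$. Then*
$$N(\mathcal F_{[H]},\epsilon)\ge c\min\Big\{\Lambda^{1-1/p}\,T^\star(H,\epsilon),\ \ \Lambda^{-14}\Big(\nu^2d^{3-4/p}+\frac{d^2}{\log(d+1/\nu)}\Big)\Big\}.$$

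**Corollary 3.5 (Burn-in and phase transition).** *Fix $\kappa$.*

*(a) Let $H\succeq2MI$. If $T^\star(H,\epsilon)\ge T_0$, then $N(\mathcal F_H,\epsilon)$ and $N(\mathcal F_{[H]},\epsilon)$ are both $\tilde\Theta(T^\star(H,\epsilon))$. For $p\le3$, the condition $T^\star(H,\epsilon)\ge d^2$ suffices.*

*(b) Fix $a\in(0,1)$, let $d$ be large, and suppose $d+C\nu^2d^{2-1/p}\le T\le d^{-a}T_0$. Then there are $H$ and $\epsilon$ with $T^\star(H,\epsilon)=T$ such that*
$$N(\mathcal F_H,\epsilon)=\tilde O(T),\qquad N(\mathcal F_{[H]},\epsilon)=\tilde\Omega(d^{a/30}\,T).$$

*Proof.* Part (a) follows from Theorems 3.1 and 3.3 and the bound $T^\star(H,\epsilon_0)\le C\nu^2d^{2-1/p}$.

In part (b), the same bound lets us choose $\epsilon\le\epsilon_0$ with $T^\star=T$. The hypothesis gives $\nu^2d^{2-1/p}\le T_0/2$, so $T_0\le2(d^2+\nu^2d^{3-4/p})$. Apply Theorem 3.3 and Theorem 3.4 with $\Lambda=d^{a/15}$. ∎

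For $p>3$, take $a<1-3/p$ and $\nu^2=d$. The interval in (b) is then nonempty and lies above $d^2$. Thus the last sentence of Theorem 3.1 fails for every $p>3$, whatever the algorithm.

## 4 Proof of Main Results

By rescaling, we take $\rho=M=1$ in the optimization results, so that the noise level is $\nu$ and $\epsilon\le1$. We use three standard facts.

*Boosting* [Nemirovski and Yudin, 1983]. Suppose an estimator has error at most $r$ with probability $3/4$. Run it $O(\log(1/\delta))$ times and select an output within $2r$ of more than half of the outputs. The error is then at most $3r$ with probability $1-\delta$.

*Crude estimates.* For $\rho=1$, coordinate differences with step $\nu^{1/3}$, followed by boosting, estimate the gradient to error $Cd\nu^{2/3}$ with $\tilde O(d)$ queries. They estimate the Hessian to error $\theta_0=Cd\nu^{1/3}$ with $\tilde O(d^2)$ queries.

*Small balls.* If $g$ is Gaussian in $\mathbb R^n$ with covariance at least $I$, then bounding its density gives, for every $g_0$,
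$$\mathbb P(|g-g_0|\le t\sqrt n)\le(t\sqrt e)^n.\tag{1}$$

### 4.1 Algorithm Overview

The algorithm takes regularized Newton steps, in the spirit of Nesterov and Polyak [2006], inside $\mathcal K=\{|x|\le R\}$. Fix $x\in\mathcal K$ and $\mu\ge1$, and put $A=\nabla^2f(x)+\mu I$. A *$(\mu,\varepsilon)$-step* consists of the three operations below. Their guarantees are proved in Appendix B.

**Proposition 4.1 (Preconditioner).** *With probability $1-\delta$, one can find $B$ with $A\preceq B\preceq2A$ using $\tilde O(d^2+\nu^2d^{(1-3/p)_+}\Gamma(A)\mu^{-9/2})$ queries.*

**Proposition 4.2 (Gradient).** *Given $B\succ0$, with probability $1-\delta$ one can find $\hat g$ with $|B^{-1/2}(\hat g-\nabla f(x))|^2\le\varepsilon$ using $C(d+\nu^2\Gamma(B)\varepsilon^{-3/2})\log(2/\delta)$ queries.*

**Proposition 4.3 (Progress).** *For such $B$ and $\hat g$, let $h$ minimize $\hat g^\top h+h^\top Bh$ subject to $|h|\le\mu$ and $x+h\in\mathcal K$. Write $\Delta(x)=f(x)-f(x^\star)$. If $|x-x^\star|\le4\mu^2$, then*
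$$\Delta(x+h)\le\Big(1-\frac1{48\mu}\Big)\Delta(x)+\varepsilon .$$

> **Algorithm 1.**
> 1. Minimize over $\mathcal K$ the quadratic model given by crude estimates at the origin. Put $\Delta_0=Cd(1+\nu+R^3)\ge8$.
> 2. Let $\mu\ge1$ be the least power of two with $\mu^2\ge R$. Take $\lceil48\mu\log(4\Delta_0)\rceil$ steps with parameters $(\mu,\mu^3/200)$. Halve $\mu$ and repeat, ending after the level $\mu=1$.
> 3. Put $q=95/96$, and let $n\ge0$ be least with $q^n\le\epsilon$. For $i=0,\dots,n-1$, take a $(1,q^i/96)$-step. Return the last point.

### 4.2 Proof of Theorem 3.2(a)

Put $L=\lceil C_0\log(2d)\rceil$ and $\eta=L^{-20}$. The large constant $C_0$ is chosen last, and the constants $C$ in the lemmas below do not depend on it.

In Sections 4.2.1 and 4.2.2, $G$ is an even function that satisfies Assumption 2.1 with $\rho=1$. It is observed with noise level $\nu$, and $Q=\nabla^2G(0)$ satisfies $\|Q\|\le3$.

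#### 4.2.1 Multiplying the Hessian by a Block

Fix $1\le k\le d$ and let $\mathbb B=\{V\in\mathbb R^{d\times k}:\|V\|\le1\}$. Let $\|X\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $X$. Then
$$\|X\|_{(k)}=\max_{V\in\mathbb B}\|XV\|_F\le k^{1/2-1/p}\|X\|_p.\tag{2}$$
Let $z\in\mathbb R^d$ and $\xi\in\mathbb R^k$ be independent standard Gaussians. Set $\tau=\eta k^{1/p-1/2}$ and $s^2=\eta^2k^{1/p}d^{1/p-1}$. For $V\in\mathbb B$, define
$$y_V(z,\xi)=\frac{G(\tau V\xi+sz)-G(\tau V\xi-sz)}{2s\tau},\qquad Q_V=\mathbb E\nabla^2G(\tau V\xi+sz).$$

**Lemma 4.4.** *For all $V,V'\in\mathbb B$,*
$$\|Q_V-Q\|_{(k)}\le C\eta\sqrt k,\qquad \|y_V-y_{V'}-z^\top Q_{V'}(V-V')\xi\|_{L^2}\le C\eta\|V-V'\|_F.$$

The proof is in Appendix A. To read off a matrix product from $y_V$, use the weight
$$\omega(z,\xi)=\frac{z\xi^\top\,\mathbf 1\{|z|^2\le2d+4,\ |\xi|^2\le2k+4\}}{\mathbb P(\chi^2_{d+2}\le2d+4)\,\mathbb P(\chi^2_{k+2}\le2k+4)}.$$
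The denominator is at least $1/4$, so $\|\omega\|_F^2\le Cdk$. Rotation invariance gives $\mathbb E[(z^\top X\xi)\,\omega]=X$. Bessel's inequality gives $\|\mathbb E[g\omega]\|_F\le4\|g\|_{L^2}$ for every scalar function $g(z,\xi)$.

Draw
$$n=\big\lceil\eta^{-2}dk+\eta^{-6}\nu^2d^{2-1/p}k^{1-3/p}\big\rceil\tag{3}$$
independent pairs $(z_i,\xi_i)$, and write $\mathcal E[g]=\frac1n\sum_ig(z_i,\xi_i)\,\omega(z_i,\xi_i)$. Separating mean and variance gives
$$\|\mathcal E[g]\|_{L^2}\le C\|g\|_{L^2},\qquad\|\mathcal E[z^\top X\xi]-X\|_{L^2}\le C\eta\|X\|_F.\tag{4}$$

A *call* $\mathsf P(V)$ computes $\mathcal E[y_V]$ from fresh pairs and noisy values. Thus $\mathsf P(V)=\mathcal E[y_V]+\Xi$, where $\Xi$ does not depend on $V$ and
$$\|\Xi\|_{L^2}^2\le\frac{Cdk\nu^2}{ns^2\tau^2}\le C\eta^2k.$$
The factor $k^{1-3/p}$ in (3) is the source of the transition. For $p\le3$, larger blocks permit steps long enough to pay for the extra columns.

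**Lemma 4.5.** *(a) For $V\in\mathbb B$, we have $\|\mathsf P(V)-QV\|_{L^2}\le C\eta\sqrt k$.*

*(b) Let $\zeta\in(0,1)$. There are a set of messages $\mathcal M$ with $\log|\mathcal M|\le C\eta k^2\log(2k/\zeta)$, a map $m:\mathbb B^2\to\mathcal M$, and matrices $\mathsf P(V',m)$ determined by $V'$, $m$ and the randomness of the call, such that*
$$\|\mathsf P(V)-\mathsf P(V',m(V,V'))-Q(V-V')\|_{L^2}\le C\sqrt\eta\,\|V-V'\|_F+C\zeta .$$

Part (b) is used only in the analysis, so its objects may depend on $G$.

*Proof.* Since $G$ is even, $y_0=0$. Lemma 4.4 with $V'=0$ gives $\|y_V-z^\top QV\xi\|_{L^2}\le C\eta\sqrt k$. Now (4) proves (a).

By Lemma 4.4, $Q_{V'}-Q$ has at most $r=\lfloor C\eta k\rfloor<k$ eigenvalues of modulus above $\sqrt\eta$. Let $W\in\mathbb R^{d\times r}$ hold their orthonormal eigenvectors, chosen measurably in $V'$ and padded with zero columns. Put $D=V-V'$.

Let $m$ be $W^\top(Q_{V'}-Q)D$ with its entries rounded to multiples of $\zeta/k$. It has $rk$ entries, each bounded by $C\sqrt k$, which gives the bound on $|\mathcal M|$. Moreover,
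$$\|(Q_{V'}-Q)D-Wm\|_F\le\sqrt\eta\,\|D\|_F+\zeta .$$
Define $\mathsf P(V',m)=\mathcal E[y_{V'}+z^\top Wm\xi]+\Xi$. The term $\Xi$ cancels in the difference, and Lemma 4.4 and (4) give (b). ∎

#### 4.2.2 A Spectral Filter

Let $\Pi$ be the Frobenius projection onto the operator-norm unit ball. It truncates singular values at one. Both $\Pi$ and $\mathrm{Id}-\Pi$ are firmly nonexpansive; for $\Pi$ this means $\|\Pi X-\Pi X'\|_F^2\le\langle\Pi X-\Pi X',X-X'\rangle$. We need the bound
$$\|\Pi X-\Pi(X-S)-S\|_F\le3\|X\|_F\|S\|\qquad\text{when }\|S\|\le\tfrac12.\tag{5}$$
To prove it, put $Y=(\mathrm{Id}-\Pi)X-(\mathrm{Id}-\Pi)(X-S)$, whose Frobenius norm is the left side. Counting singular values of $X$ above $1$ and above $1/2$ gives $\operatorname{rank}Y\le5\|X\|_F^2$. Then (5) follows from $\|Y\|_F^2\le\langle Y,S\rangle\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F\|S\|$.

> **Algorithm 2 (Filter).** *Input:* $k$ and $\lambda\in[-3,3]$.
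> 1. Put $a=1+1/(72L^2)$, $K=L^4$ and $\beta=a^{-K}/2$. Write $\mathsf A(V)=(\mathsf P(V)-\lambda V)/6$.
> 2. Draw a standard Gaussian $Z\in\mathbb R^{d\times k}$. Set $X_0=\beta Z/(4\sqrt k)$ and $V_0=\Pi X_0$.
> 3. For $j=0,\dots,K-1$, set $Y_j=\Pi\,\mathsf A(V_j)$, then $X_{j+1}=a\,(V_j-\mathsf A(Y_j))$, then $V_{j+1}=\Pi X_{j+1}$.
> 4. Return $V=V_j$ for a uniformly random $j\in\{0,\dots,K\}$.

Let $P_{\rm far}$ project onto the eigenvectors of $Q$ whose eigenvalues are more than $1/L$ from $\lambda$.

**Lemma 4.6.** *The output satisfies $\mathbb E\|P_{\rm far}V\|_F^2\le CL^{-36}k$. If $Q$ has at least $k$ eigenvalues within $L^{-5}$ of $\lambda$, then also $\mathbb E\|V\|_F^2\ge L^{-15}k$.*

*Proof.* Put $A=(Q-\lambda I)/6$, so that $\|A\|\le1$. Since $AV_j\in\mathbb B$, Lemma 4.5(a) gives
$$\|X_{j+1}-a(I-A^2)V_j\|_{L^2}\le C\eta\sqrt k.\tag{6}$$
Also $e^{-L^2}\le\beta\le e^{-L^2/100}$, so $\|X_0\|_{L^2}\le\eta$.

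The map $\Pi$ multiplies its argument on the right by a contraction. On the range of $P_{\rm far}$ we have $I-A^2\preceq(1-1/(36L^2))I$. Hence
$$\|P_{\rm far}V_{j+1}\|_{L^2}\le\Big(1-\frac1{72L^2}\Big)\|P_{\rm far}V_j\|_{L^2}+C\eta\sqrt k,$$
which proves the first claim.

For the second claim, it suffices to refute the hypothesis that $\|V_j\|_{L^2}\le L^{-5}\sqrt k$ for all $j\le K$. We show that it would let us describe a Gaussian matrix accurately with too few bits. Under this hypothesis, (6) gives $\|X_j\|_{L^2}\le CL^{-5}\sqrt k$ for all $j$.

*The signal.* Let $U\in\mathbb R^{d\times k}$ hold orthonormal eigenvectors for $k$ eigenvalues within $L^{-5}$ of $\lambda$. Split $Z=UZ_1+Z_2$ with $Z_1=U^\top Z$. Condition on $\|Z_1\|\le4\sqrt k$, which has probability at least $1/2$ because $\mathbb E\|Z_1\|\le2\sqrt k$. This increases $L^2$ norms by a factor of at most $\sqrt2$. It leaves $Z_1$ independent of $Z_2$ and of the randomness of the calls. Set
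$$S_j=\frac{a^j\beta\,UZ_1}{4\sqrt k},\qquad b_j=a^j\beta\sqrt k .$$
Then $\|S_j\|\le a^j\beta\le1/2$, $\|S_j\|_F\le b_j$ and $\|AS_j\|_F\le L^{-5}b_j$.

*A shadow run.* Start a second run from $X_0'=\beta Z_2/(4\sqrt k)$, with the same randomness in each call. Replace each of its calls by $\mathsf P(\cdot,m)$ from Lemma 4.5(b), with $\zeta=\eta\beta$. The message $m$ is computed from the inputs of the two runs to that call. Both inputs are fixed before the call, so the lemma applies conditionally on the past.

Mark the shadow run by primes. Put
$$D_j=V_j-V_j'-S_j,\qquad e_j=\|D_j\|_{L^2},\qquad r_j=\sqrt\eta\,e_j+L^{-5}b_j.$$
By (5), $e_0\le CL^{-5}b_0$. Below, $O(r_j)$ denotes a matrix of $L^2$ norm at most $Cr_j$.

In step $j$, the two values of $\mathsf A$ in the first call differ by $AD_j+O(r_j)$. Therefore $Y_j-Y_j'=\tilde D_j+O(r_j)$, where
$$\tilde D_j=\Pi\,\mathsf A(V_j)-\Pi\big(\mathsf A(V_j)-AD_j\big).$$
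Firm nonexpansiveness gives $\|\tilde D_j\|_F^2\le\langle\tilde D_j,AD_j\rangle$. It follows that $\|\tilde D_j\|_F\le\|D_j\|_F$ and, by expanding the square, that $\|D_j-A\tilde D_j\|_F\le\|D_j\|_F$.

Applying Lemma 4.5(b) to the second call gives
$$X_{j+1}-X'_{j+1}=S_{j+1}+a(D_j-A\tilde D_j)+O(r_j).$$
Now use (5) with $X=X_{j+1}$ and $S=S_{j+1}$, together with the nonexpansiveness of $\Pi$. We obtain $e_{j+1}\le ae_j+Cr_j$, and so
$$\frac{e_{j+1}}{b_{j+1}}\le(1+CL^{-10})\frac{e_j}{b_j}+CL^{-5}.$$
After $K=L^4$ steps, $e_K\le C\sqrt k/L$.

*The contradiction.* We have $S_K=UZ_1/(8\sqrt k)$, and $V_K$ is small by hypothesis. Hence
$$\|Z_1+8\sqrt k\,U^\top V_K'\|_{L^2}\le Ck/L.$$
So $Z_1$ is within $k/100$ of $-8\sqrt k\,U^\top V_K'$ with probability at least $1/2$.

Given $Z_2$ and the randomness of the calls, however, $V_K'$ is determined by its $2K$ messages. It therefore has at most $\exp(CK\eta L^2k^2)\le e^{k^2}$ possible values. By (1) and a union bound, the same event has probability at most $2e^{k^2}(\sqrt e/100)^{k^2}<1/2$. ∎

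#### 4.2.3 From the Filter to the Hessian

Let $F$ be even, satisfy Assumption 2.1 with $\rho=1$, and have $\|\nabla^2F(0)\|\le1$.

> **Algorithm 3 (Refinement).** Start from $E=0$. For $\ell=0,\dots,J$, put $k=2^{J-\ell}$ and $t_\ell=3\ell/L$, and perform $L^{32}$ rounds:
> 1. Draw $\lambda$ uniformly from the grid $\{\lambda\in L^{-5}\mathbb Z:\ t_\ell+2/L\le|\lambda|\le3\}$.
> 2. Run Algorithm 2 on $G(x)=F(x)-\frac12x^\top Ex$ to obtain $V$.
> 3. Replace $E$ by the Frobenius projection of $E+L^{-1}\operatorname{sign}(\lambda)VV^\top$ onto $\{\|\cdot\|\le2\}$.
>
> End the stage by resetting $E$ to its value at the start of a uniformly random round.

We claim that the final $E$ is within $1/6$ of $\nabla^2F(0)$ with probability at least $3/4$.

The residual $Q=\nabla^2F(0)-E$ always has norm at most $3$. Let $\Psi_\ell=\sum_i(|\lambda_i(Q)|-t_\ell)_+^2$. This is the squared Frobenius distance from $E$ to the set of symmetric matrices within operator distance $t_\ell$ of $\nabla^2F(0)$. That set lies in $\{\|\cdot\|\le2\}$, so the projection in step 3 cannot increase $\Psi_\ell$.

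Let $E^*$ be the nearest point of the set. Then
$$\operatorname{sign}(\lambda)(E^*-E)\succeq\operatorname{sign}(\lambda)Q-t_\ell I\succeq L^{-1}I-4P_{\rm far}.$$
Expand the squared distance to $E^*$ and use $\|VV^\top\|_F\le\|V\|_F$. One round changes $\Psi_\ell$ by at most
$$-L^{-2}\|V\|_F^2+8L^{-1}\|P_{\rm far}V\|_F^2.$$

Call $E$ *bad* if some grid point has at least $k$ eigenvalues of $Q$ within $L^{-5}$. The grid has at most $L^6$ points. By Lemma 4.6, the expected change in a round is at most $-L^{-23}k\,\mathbb P(E\text{ is bad})+L^{-36}k$. Suppose the stage starts with $\Psi_\ell\le L^7k$. Summing over its rounds shows that the selected $E$ is bad with probability at most $2L^{-2}$.

If the selected $E$ is not bad, at most $L^6(k-1)$ eigenvalues of $Q$ exceed $t_{\ell+1}$ in modulus. Then $\Psi_{\ell+1}\le9L^6(k-1)\le L^7k/2$, as the next stage requires. Initially $\Psi_0\le d\le2k$. In the last stage $k=1$, so $\|Q\|\le t_{J+1}\le1/6$. A union bound over the stages proves the claim.

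By (3), the cost is $\tilde O(d^2+\nu^2d^\alpha)$. Boosting gives error $1/2$ with any desired confidence.

Finally, suppose $\|\hat H-\nabla^2f(x_0)\|\le\vartheta$. Apply this procedure to
$$F(x)=\frac{\rho^2}{2\vartheta^3}\big(f(x_0+\vartheta x/\rho)+f(x_0-\vartheta x/\rho)\big)-\frac{x^\top\hat Hx}{2\vartheta},$$
whose noise level is at most $\nu_\vartheta$. Then $\hat H+\vartheta E$ has error at most $\vartheta/2$. Starting from the crude estimate, $O(\log(2+d\nu_\theta))$ halvings reach error $\theta$. ∎

### 4.3 Proof of Theorem 3.1

Give the gradient estimate at iteration $i$ of line 3 of Algorithm 1 failure probability $\delta2^{i-n-1}$. Divide $\delta/2$ equally among all other estimates. We work on the event that all of them succeed.

*Accuracy.* Taylor's theorem gives $\Delta\le\Delta_0$ after line 1. We claim that $|x-x^\star|\le4\mu^2$ throughout level $\mu$, and that the level ends with $\Delta\le\mu^4/2$.

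At the first level, the distance is at most $2R\le4\mu^2$. A later level starts with $\Delta\le8\mu^4$. This implies the distance bound by quadratic growth, and Proposition 4.3 preserves it. In either case, the level ends with
$$\Delta\le\frac{\Delta_{\rm start}}{4\Delta_0}+\frac{48\mu^4}{200}\le\frac{\mu^4}2.$$
In line 3, induction gives $\Delta\le q^i$ after $i$ steps. The output is therefore $\epsilon$-optimal.

*Cost.* At every step,
$$H\preceq\nabla^2f(x)+4\mu^2I\preceq4\mu A,\qquad\text{so}\qquad\Gamma(B)\le\Gamma(A)\le8\mu^{3/2}\Gamma(H).$$
By Propositions 4.1 and 4.2, level $\mu$ costs $\tilde O(\mu d^2+\mu^{-2}\nu^2d^{(1-3/p)_+}\Gamma(H))$. The sum over levels is within the second term of the theorem. So are the preconditioners in line 3 and the terms proportional to $d$ in its gradient estimates. What remains is
$$C\nu^2\Gamma(H)\sum_{i<n}q^{-3i/2}\Big(n-i+\log\frac1\delta\Big)\le C\,T^\star(H,\epsilon)\log\frac1\delta .\qquad∎$$

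**Upper bound in Theorem 3.3.** If $H$ is known, use it as the Hessian in line 1. Fix $\mu=1+4R$ and $B=H+(\mu+2R)I$. Then $A\preceq B\preceq2A$ throughout $\mathcal K$, so no Hessian is estimated. With $q=1-1/(96\mu)$, steps of accuracy $\Delta_0q^i/(96\mu)$ keep $\Delta\le\Delta_0q^i$. The same geometric sum bounds the cost by $C_\kappa(T^\star+\tilde O(d))$. ∎

### 4.4 Proof of the Lower Bounds

We put a prior on $f$, fix the algorithm's seed by averaging, and denote its queries by $x_1,\dots,x_N$.

Let $\psi(x)\in[0,1]$ be a fixed smooth function of $|x|^2$ that equals one for $|x|\le1$ and zero for $|x|\ge2$. Its first three derivatives have operator norms bounded independently of the dimension. We verify Assumption 2.1 through $\|X\|_p\le(\operatorname{rank}X)^{1/p}\|X\|$.

#### 4.4.1 Two Information Bounds

**Lemma 4.7.** *Let $v\sim\mathcal N(0,t^2I_k/k)$ and $f(x)=f_0(x)+\langle v,\phi(x)\rangle$, where $f_0$ and $\phi$ are known. Let $\mathcal S$ be the event that $\sum_i\phi(x_i)\phi(x_i)^\top$ has at least $k/2$ eigenvalues that are at most $k\nu^2/t^2$. Every estimator $\hat v$ satisfies $\mathbb P(\mathcal S\text{ and }|\hat v-v|\le t/100)\le0.04$.*

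*Proof.* Even with adaptive queries, the posterior is Gaussian with precision $kt^{-2}I+\nu^{-2}\sum_i\phi(x_i)\phi(x_i)^\top$. On $\mathcal S$, its covariance is at least $t^2/(2k)$ on a subspace of dimension $\lceil k/2\rceil$. Apply (1). ∎

The functions we use with this lemma belong to the required class whenever $|v|\le5t$. That event has probability at least $0.96$, so a valid algorithm succeeds with probability at least $0.72$ under the prior.

Next let $O$ be Haar distributed on $SO(d)$, $d\ge3$, with the metric induced by the Frobenius norm. It satisfies the log-Sobolev inequality $\operatorname{Ent}(g^2)\le(C/d)\,\mathbb E|\nabla g|^2$ [Meckes, 2019, Chapter 5]. Consequently, an $\ell$-Lipschitz function of $O$ is sub-Gaussian with variance proxy $C\ell^2/d$. The next argument is of the type used by Aras et al. [2019].

**Lemma 4.8.** *Let $v$ be independent of $O$. Suppose $|\nabla_Of_{O,v}(x)|\le\ell(v)$ for all $O$ and $x$, and $\mathbb E\,\ell(v)^2\le\ell^2$. The mutual information $\mathcal I$ between $O$ and the transcript satisfies*
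$$\mathcal I\le CN\min\Big\{\frac{\ell^2}{d\nu^2},\ \log\Big(2+\frac{d\ell^2}{\nu^2}\Big)\Big\}.$$

*Proof.* By independence, conditioning on $v$ can only increase $\mathcal I$. Apply the log-Sobolev inequality with $g^2$ equal to the likelihood of a transcript, and integrate over transcripts. This bounds $\mathcal I$ by $C/d$ times the second moment of the score $\nu^{-2}\sum_iw_i\nabla_Of_{O,v}(x_i)$. The summands are orthogonal, which gives the first bound.

The group has diameter at most $C\sqrt d$. So, given $v$ and the past, each noiseless value has variance at most $Cd\,\ell(v)^2$. The capacity of the Gaussian channel and Jensen's inequality give the second bound. ∎

#### 4.4.2 Known Hessian: Theorem 3.3

Choose $j$ maximizing $\gamma_j(H)$ and put $\lambda=\lambda_{2^j}(H)$. Let $U$ hold the $k=\lceil2^{j-1}\rceil$ eigenvectors with indices in $(2^{j-1},2^j]$. Their eigenvalues lie in $[\lambda/3,\lambda]$, because $\gamma_{j-1}\le\gamma_j$ when $j\ge1$. With constants $C_2\gg C_1\gg1$, define
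$$t^2=\frac{C_1\epsilon}\lambda,\qquad r^2=C_2\lambda tk^{1/p},\qquad f_v(x)=\tfrac12x^\top Hx-\langle HUv,x\rangle\,\psi(U^\top x/r).$$

Suppose $|v|\le5t$. The perturbation depends only on $U^\top x$. Its second derivative is at most $C\lambda t/r$ and its third at most $C\lambda t/r^2$. Also $(t/r)^2\le\sqrt{C_1}/C_2$. Thus Assumption 2.1 holds, $\nabla^2f_v\succeq H/2\succeq I$, and $5t<r$. The minimizer is $Uv$, the Hessian there is exactly $H$, and $|Uv|\le5\sqrt{C_1}\le R$.

An $\epsilon$-optimal $x$ satisfies $\frac\lambda{12}|U^\top x-v|^2\le\epsilon$, so it estimates $v$ to within $t/100$. Here $|\phi|\le2\lambda r$, so $\mathcal S$ holds surely if $8N\lambda^2r^2\le k^2\nu^2/t^2$. Lemma 4.7 therefore forces
$$N\ge c\nu^2k^{2-1/p}(\lambda\epsilon)^{-3/2}\ge c\nu^2\gamma_j(H)\,\epsilon^{-3/2}.$$
It remains to note that $\Gamma(H)\le(J+1)^{5/2}\gamma_j(H)$. ∎

The same argument with $f(x)=\langle v,x\rangle\psi(x/r)$ and $r^2=Ctd^{1/p}$ gives the lower bound for the gradient column of Table 1. Proposition 4.2 gives the upper bound.

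#### 4.4.3 Unknown Eigenvectors: Theorem 3.4

Let $U$ consist of the first $k=\lfloor d/\Lambda\rfloor$ columns of $O$. Let $\varphi(x)=\chi(|x|^2)$, where $\chi$ is smooth and convex, vanishes on $[0,1]$, and has derivative one on $[4,\infty)$. Then $\varphi$ is convex, has a bounded third derivative, and satisfies $\nabla^2\varphi\succeq I$ for $|x|\ge2$.

With $C_2\gg C_1\gg1$, put $t^2=C_1\epsilon$, $r^2=C_2td^{1/p}$ and $b=C_2\Lambda^2d^{1/p}$. Define
$$f_{O,v}(x)=|x|^2+(\Lambda^2-1)|x-UU^\top x|^2\,\psi\Big(\frac x{2b}\Big)+C_1\Lambda^2b^2\varphi\Big(\frac xb\Big)-2\langle Uv,x\rangle\,\psi\Big(\frac xr\Big).$$

*Membership in the class.* The second term is convex for $|x|\le2b$. Elsewhere its Hessian has norm at most $C\Lambda^2$ and is dominated by that of the third term. For $|v|\le5t$, the last term has Hessian of norm at most $Ct/r\le1$. Hence $f_{O,v}$ is $1$-strongly convex.

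Its third derivative is at most $C(C_1\Lambda^2/b+t/r^2)\le d^{-1/p}$. Since $5t<\min\{r,b,R\}$, the minimizer is $Uv$ and the Hessian there is a rotation of $H$. Thus $f_{O,v}\in\mathcal F_{[H]}$, and an $\epsilon$-optimal $x$ has $|U^\top x-v|\le t/100$.

*The subspace stays hidden.* Lemma 4.8 applies with $\ell(v)=C(\Lambda^2b^2+|v|r)$, and so with $\ell^2=C\Lambda^{12}d^{4/p}$. Suppose $N$ is below the bound in the theorem. Since $k\ge d/(2\Lambda)$, the second term of that bound gives $\mathcal I\le k^2$.

*The queries cannot concentrate on it.* The matrix $\Sigma=\sum_i\psi(x_i/r)^2x_ix_i^\top$ has trace at most $W=4Nr^2$. Set its $\lfloor k/4\rfloor$ largest eigenvalues to zero to obtain $\Sigma'$. Then $\|\Sigma'\|\le4W/k$.

For fixed $\Sigma'$, the function $\|\Sigma'^{1/2}U\|_F$ has Haar mean at most $\sqrt{kW/d}$ and is $\sqrt{4W/k}$-Lipschitz. Since $\Sigma'$ is a function of the transcript, the Donsker–Varadhan inequality, used as in Russo and Zou [2016], gives
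$$\mathbb E\|\Sigma'^{1/2}U\|_F\le\sqrt{\frac{kW}d}+C\sqrt{\frac{W\mathcal I}{kd}}\le C\sqrt{\frac{kW}d}.$$
By Markov's inequality, with probability at least $0.9$, at most $k/4$ eigenvalues of $U^\top\Sigma'U$ exceed $CW/d$. The matrix $\sum_i\phi(x_i)\phi(x_i)^\top=4U^\top\Sigma U$ then has at least $k/2$ eigenvalues that are at most $CNr^2/d$.

So $\mathbb P(\mathcal S)\ge0.9$ whenever $N\le c\nu^2kd^{1-1/p}\epsilon^{-3/2}$. This condition follows from the first term of the bound, because
$$\Gamma(H)\le C(k^{2-1/p}+d^{2-1/p}\Lambda^{-3})\le Ck^{2-1/p}.$$
Lemma 4.7, applied conditionally on $O$, now limits the success probability to $0.14$. This is a contradiction. ∎

#### 4.4.4 Hessian Estimation: Theorem 3.2(b)

Rescale so that $\rho=\theta=1$, and write $\nu=\nu_\theta$. Let $U$ consist of the first $k\le d/2$ columns of $O$. Put $b=C_1k^{1/p}$ and $r^2=C_1bd^{1/p}$, so that $r\ge b$. Define
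$$g(x)=10|U^\top x|^2\,\psi(U^\top x/b),\qquad f_O(x)=g(x)\,\psi(x/r).$$

The $i$-th derivative of $g$ is at most $Cb^{2-i}$. Expand $\nabla^2f_O$ by the product rule and differentiate once more. The term in which $g$ multiplies the Hessian of the cutoff contributes operator norm at most $Cb/r^2$. The other terms have rank at most $Ck$ and norm at most $C/b$. So Assumption 2.1 holds for large $C_1$. Also $\nabla^2f_O(0)=20UU^\top$.

If one estimate is within $1$ of both $20UU^\top$ and $20U_0U_0^\top$, then $\|U_0^\top U\|_F^2\ge0.9k$. For fixed $U_0$, the Haar mean of $\|U_0^\top U\|_F$ is at most $\sqrt{k/2}$. The event therefore has probability at most $e^{-ckd}$, and Fano's inequality forces $\mathcal I\ge ckd$.

Lemma 4.8 applies with $\ell^2=Cb^2r^2\le Ck^{3/p}d^{1/p}$. Hence
$$N\ge c\nu^2d^{2-1/p}k^{1-3/p}\qquad\text{and}\qquad N\ge\frac{ckd}{\log(d+1/\nu)}.$$
Taking $k=1$ and $k=\lfloor d/2\rfloor$ proves the adaptive bound.

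For non-adaptive queries, take $k=1$. Every fixed $x$ satisfies $\mathbb Ef_O(x)^2\le Cr^4/d^2\le Cd^{2/p-2}$. Thus $\mathcal I\le CNd^{2/p-2}/\nu^2$, which gives $N\ge c\nu^2d^{3-2/p}$. ∎

## 5 Conclusion and Future Work

For Schatten exponents $2\le p\le3$, the Hessian-dependent complexity is attainable without knowing $H$ at every accuracy $\epsilon\le M^3/\rho^2$, up to logarithmic factors and $\tilde O(d^2\sqrt\kappa)$ queries. For $p>3$, unknown eigenvectors have a polynomial price that the asymptotic theory does not detect.

Several questions remain open. Our powers of the logarithm are large, and we do not claim that the factor $\sqrt\kappa$ is optimal. The shadow run requires noise that does not depend on the query point. Below $T_0$, we prove a separation for a family of spectra but do not determine $N(\mathcal F_{[H]},\epsilon)$ for every spectrum. Singular Hessians and accuracies above $M^3/\rho^2$ are not covered.

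## A Proof of Lemma 4.4

By convolving with a narrow Gaussian and passing to the limit, we may assume that $G$ is smooth. Write $\nabla^3G[e]=\nabla^2\partial_eG$, so that $\|\nabla^3G[e]\|_p\le|e|$. The same bound holds for $\bar G(x)=\mathbb EG(x+sz)$. By (2),
$$\|Q_V-Q_{V'}\|_{(k)}\le k^{1/2-1/p}\,\tau\,\mathbb E|(V-V')\xi|\le\eta\|V-V'\|_F.\tag{7}$$

**First inequality.** Put $h=\bar G-G$. The Laplacian of $\partial_eG$ is at most $d^{1-1/p}|e|$ in modulus. The heat equation therefore gives $|\nabla h|\le s^2d^{1-1/p}=\eta^2k^{1/p}$ everywhere.

Suppose $\nabla^2h(0)\succeq\lambda I$ on a subspace of dimension $i$, with $\lambda>0$. On the ball of radius $t$ in that subspace, the Laplacian of the restriction of $h$ is at least $i\lambda-2ti^{1-1/p}$. By the divergence theorem, its average over the ball is at most $i\eta^2k^{1/p}/t$. Optimizing over $t$ gives
$$\lambda^2\le8\eta^2(k/i)^{1/p}.$$
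The same argument applies to $-h$. Since $p\ge2$, summing over $i\le k$ and both signs gives $\|Q_0-Q\|_{(k)}^2\le32\eta^2k$. Combining this with (7) proves the first inequality.

**Second inequality.** Put $D=V-V'$ and $V_t=V'+tD\in\mathbb B$. It suffices to show, for each $t\in[0,1]$, that $\frac{d}{dt}y_{V_t}$ is within $C\eta\|D\|_F$ of $z^\top Q_{V'}D\xi$ in $L^2$. We make three replacements.

First fix $\xi$, and put $u=\tau V_t\xi$ and $e=D\xi$. The derivative equals
$$g(z)=\frac{\partial_eG(u+sz)-\partial_eG(u-sz)}{2s}.$$
We have $\mathbb Eg=0$, $\mathbb E\nabla g=\nabla^2\bar G(u)e$, and $\|\nabla^2g\|_F\le sd^{1/2-1/p}|e|\le\eta|e|$. Two applications of the Gaussian Poincaré inequality give
$$\mathbb E_z\big(g-z^\top\nabla^2\bar G(u)e\big)^2\le\eta^2|e|^2.$$
After averaging over $\xi$, this replacement costs at most $\eta\|D\|_F$.

Next we replace $\nabla^2\bar G(u)$ by its mean $Q_{V_t}$. The cost is $\|\Phi(\xi)\xi\|_{L^2}$, where $\Phi(\xi)=(\nabla^2\bar G(\tau V_t\xi)-Q_{V_t})D$ has mean zero. Let $D_i$ denote the columns of $D$, and let $\operatorname{div}\Phi$ be the vector of divergences of the rows of $\Phi$. By (2), for every $x\in\mathbb R^d$,
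$$\|\nabla\Phi\|_F^2=\tau^2\sum_i\|\nabla^3\bar G[D_i]V_t\|_F^2\le\eta^2\|D\|_F^2,$$
$$\langle x,\operatorname{div}\Phi\rangle=\tau\langle\nabla^3\bar G[x]V_t,D\rangle\le\eta|x|\,\|D\|_F.$$
For a vector field $\phi$ on $\mathbb R^k$, Gaussian integration by parts gives
$$\mathbb E(\langle\phi,\xi\rangle-\operatorname{div}\phi)^2=\mathbb E|\phi|^2+\mathbb E\operatorname{Tr}\big((\nabla\phi)^2\big).$$
Apply this to each row of $\Phi$, and bound $\mathbb E\|\Phi\|_F^2$ by the Poincaré inequality. The result is $\|\Phi\xi\|_{L^2}\le(1+\sqrt2)\eta\|D\|_F$.

Finally, replacing $Q_{V_t}$ by $Q_{V'}$ costs $\|(Q_{V_t}-Q_{V'})D\|_F$. By (2), (7) and $\|D\|\le2$, this is at most $2\eta\|D\|_F$. ∎

## B Proofs of Propositions 4.1–4.3

For $B\succ0$, let $\mathcal G_j$ be the span of its eigenvectors with indices in $[2^j,2^{j+1})$, and put $b_j=\lambda_{2^j}(B)$. Restricting $f$ to an affine subspace preserves Assumption 2.1.

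**Proof of Proposition 4.1.** Start at the least level $\mu'=2^i\mu$, $i\ge0$, with $\mu'\ge2\theta_0$. At that level, the crude estimate plus $(\mu'+\theta_0)I$ is a valid preconditioner. It suffices to show how to pass from level $2\mu$ to level $\mu$, since higher levels obey the same cost bound.

A preconditioner for level $2\mu$ satisfies $A\preceq B\preceq4A$. For each $i\le j$, apply Theorem 3.2(a) on $x+\mathcal G_i+\mathcal G_j$ with error $\sqrt{b_ib_j}/(20(J+1))$, and keep the $(i,j)$ block. Assemble these blocks symmetrically and add $\mu I$ to obtain $\hat A$.

Each block of $B^{-1/2}(\hat A-A)B^{-1/2}$ has norm at most $1/(20(J+1))$, so the whole matrix has norm at most $1/20$. Hence $\frac45A\preceq\hat A\preceq\frac65A$, and $\frac54\hat A$ is a valid preconditioner for level $\mu$.

The subspace for the pair $(i,j)$ has dimension at most $2^{j+1}$. Also $(b_ib_j)^3\ge\mu^{9/2}\lambda_{2^j}(A)^{3/2}$. That pair therefore costs $\tilde O(d^2+\nu^2d^{(1-3/p)_+}\gamma_j(A)\mu^{-9/2})$ queries. There are only polylogarithmically many pairs and levels. ∎

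**Proof of Proposition 4.2.** We combine the spectral grouping of Hong et al. [2026] with random orthonormal frames, as in Loginov et al. [2026].

Restrict $f$ to an affine subspace of dimension $m$ through $x$. Take central differences of radius $r$ along a uniformly random orthonormal basis. Without noise, the mean squared error is $m\,\mathbb Eq(u)^2$, where $u$ is uniform on the sphere and
$$q(u)=\frac{f(x+ru)-f(x-ru)}{2r}-\langle\nabla f(x),u\rangle .$$

The function $q$ is odd, and $\|\nabla^2q\|_F\le r^2m^{1/2-1/p}$ on the sphere. A spherical mean of radius $r$ differs from the value at the center by at most $r^2/(2m)$ times the largest modulus of the Laplacian. Applied to directional derivatives of $f$, this gives $|\mathbb E\nabla q|\le r^2m^{-1/p}/2$.

For $m\ge2$, two applications of the Poincaré inequality on the sphere, whose constant is $1/(m-1)$, yield $m\,\mathbb Eq^2\le5r^4m^{-2/p}$. For $m=1$, this follows from Taylor's theorem.

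Given $t>0$, choose $r^4=tm^{2/p}$ and repeat each query $\lceil m\nu^2/(r^2t)\rceil$ times. The mean squared error is at most $6t$, and the cost is at most $2m+2\nu^2m^{2-1/p}t^{-3/2}$.

Use this estimator on $\mathcal G_j$ with $t=c\,b_j\varepsilon\,(\gamma_j(B)/\Gamma(B))^{2/5}$. Summing over $j$ gives $\mathbb E|B^{-1/2}(\hat g-\nabla f(x))|^2\le6c\varepsilon$ at cost $C(d+\nu^2\Gamma(B)\varepsilon^{-3/2})$. Markov's inequality and boosting finish the proof. ∎

**Proof of Proposition 4.3.** Write $g=\nabla f(x)$. For every $y$, we have $|(\hat g-g)^\top y|\le\frac\varepsilon2+\frac12y^\top By$. Since $|h|\le\mu$ and $B\succeq A$, Taylor's theorem gives
$$f(x+h)-f(x)\le g^\top h+\tfrac12h^\top Bh\le\hat g^\top h+h^\top Bh+\tfrac\varepsilon2 .$$
Let $u=(x^\star-x)/(4\mu)$, so that $|u|\le\mu$. Compare $h$ with the feasible step $u/6$, and use $B\preceq2A$ and Taylor's theorem again:
$$f(x+h)-f(x)\le\tfrac16g^\top u+\tfrac1{24}u^\top Bu+\varepsilon\le\tfrac16\big(f(x+u)-f(x)+\mu|u|^2\big)+\varepsilon .$$
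Convexity gives $f(x+u)-f(x)\le-\Delta(x)/(4\mu)$. Quadratic growth gives $\mu|u|^2\le\Delta(x)/(8\mu)$. Substituting these bounds proves the proposition. ∎
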